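# Uncertainty Quantification for Hawkes Networks When the Model Is Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Hawkes networks are routinely fitted to data that no Hawkes process generated. The fit then estimates the Hawkes network closest to the true intensity, in Kullback–Leibler divergence along the observed record. We construct confidence sets for this network that have finite-sample coverage for every point process with an intensity, without stationarity, mixing or sparsity. We also determine how short they can be. With $D$ inputs and observation time $T$, the optimal length for one edge has order $\sqrt{D/T}$ on well-conditioned records, and $T^{-1/2}+D/T$ on records that are also stable in time. For nonnegative networks of bounded total weight, under a coordinatewise conditioning assumption, it has order $\sqrt{\log D/T}$, and $D$ may far exceed $T$. On stable records with $D=o(\sqrt T)$, our interval agrees to first order with the classical Wald interval, with no sandwich correction. The lower bounds hold at exact Hawkes laws, against arbitrarily small misspecification.

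## 1 Introduction

A multivariate Hawkes process summarizes a stream of events by a weighted directed graph. Conclusions drawn from this graph need error bars on the weights. Wang, Xie, Cuozzo, Mak and Xie [1] obtained non-asymptotic confidence sets from exponential martingales of the score. They approximated these sets by polyhedra and found widths of order $\sqrt{\log(2D/\varepsilon)/T}$ at level $1-\varepsilon$.

Their guarantee requires the Hawkes model to be exactly right. Their experiment, however, uses spike trains from integrate-and-fire neurons, and measures coverage of the *closest* Hawkes network. This is the usual situation in applications, and the martingale argument does not cover it. Under misspecification the score is not a martingale, and on a general record the closest network is random and depends on the whole trajectory.

In this paper we give finite-sample inference for the closest network and find its optimal precision.

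**Contributions.** We construct three confidence sets, each valid for every point process with an intensity. Regularity of the record affects only their size.

| Record | Optimal length for one edge | Upper bound | Lower bound |
|---|---|---|---|
| Well conditioned, arbitrary drift | $\sqrt{D/T}$ | Theorem 3.1 | Theorem 3.4(a) |
| Bounded total weight, coordinatewise conditioned, arbitrary drift | $\sqrt{\log D/T}$ | Theorem 3.2, Proposition 1 | Theorem 3.4(b) |
| Well conditioned and stable | $T^{-1/2}+D/T$ | Theorem 3.3, Corollary 1 | Theorem 3.4(c) |

The last row gives a threshold. When $D=o(\sqrt T)$, protection against all misspecification costs nothing to first order. When $D\gg\sqrt T$, root-$T$ intervals can be impossible for every method, even where they exist under the Hawkes assumption.

**Related Work.** Ogata [2] developed likelihood asymptotics for stationary point processes. Juditsky et al. [3] gave linear-programming intervals for discrete-time models, and [4, 5] give asymptotic de-biased inference for sparse Hawkes networks. These results assume a correct model. The oracle inequalities of [6] allow misspecification, but concern the prediction error of penalized least squares. Chen et al. [7] study how a fluctuating background biases the closest Hawkes parameter.

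For independent data, White [8] gave the asymptotic theory of misspecified likelihoods, and Wasserman et al. [9] gave finite-sample sets for a fixed projection onto a convex model. Targets that depend on the realized record appear in regression [10] and in forecast evaluation [11, 12]. For least-squares projections with independent data, bias correction gives root-$n$ inference beyond dimension $\sqrt n$ [13]. Theorem 3.4(c) excludes this in our setting. A $\sqrt D$ price for one coordinate is known for adaptively designed linear models [14]. In our example that price comes entirely from misspecification.

Uniform martingale bounds are available through sequential complexities [15], whose general contraction inequality loses logarithmic factors. We avoid this loss by combining a geometric series with the PAC-Bayes change of measure [16]. Gaussian quantiles were attained in finite samples for bounded means in [17], and our Lemma B.1 is in that spirit. To our knowledge, no earlier work gives finite-sample intervals or optimal lengths for the closest Hawkes network.

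## 2 Background

### 2.1 Log-likelihood and the closest network

The Hawkes likelihood decouples over nodes, so we fix one target node with counting process $N$. Let $(\mathcal H_t)$ be any filtration containing the observed history, including any data recorded before time $0$. Our only assumption on the law is that $N$ has a predictable intensity $\lambda(t)$ with $\int_0^T\lambda\,dt<\infty$. Write $dM=dN-\lambda\,dt$.

There are $D$ candidate inputs $N^1,\dots,N^D$, which may include $N$. As in [1], a background rate $\mu>0$ and bounded kernels $\varphi_k\ge0$ are given. The working model is
$$
\lambda_\alpha(t)=\mu+\alpha^\top\eta(t),\qquad \eta_k(t)=\int_{s<t}\varphi_k(t-s)\,dN^k_s .
$$
We use only that $\eta$ is nonnegative, predictable and bounded on each sample path. In particular, a constant feature may be added to fit the background.

Integrals without limits are over $(0,T]$. Define
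$$
\ell(\alpha)=\int\log\lambda_\alpha\,dN-\int\lambda_\alpha\,dt,\qquad
L(\alpha)=\int\lambda\log\lambda_\alpha\,dt-\int\lambda_\alpha\,dt .
$$
Fix a closed convex class $\mathcal A\subset\mathbb R^D$. The maximum likelihood estimate (MLE) $\hat\alpha$ maximizes $\ell$ over $\mathcal A$. The **closest network** $\alpha^*$ maximizes $L$ over $\mathcal A$. Up to a term free of $\alpha$, $-L$ is the divergence
$$
\int\{\lambda\log(\lambda/\lambda_\alpha)-\lambda+\lambda_\alpha\}\,dt .
$$
If the model is correct, the true parameter is a closest network. The class may contain negative weights; we make nontrivial statements only on records where all its intensities are positive.

We call a confidence set **valid at level $1-\varepsilon$** if, under every law as above, it contains all maximizers of $L$ with probability at least $1-\varepsilon$. Valid intervals for $\alpha_j^*$ are defined in the same way.

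*Remark 1 (The target).* The experiment in [1] uses the fit to a long simulation, which approximates the ergodic limit of $\alpha^*$. Inference on that limit needs a mixing assumption, since a stationary process may switch regimes so rarely that the record shows only one of them. We therefore take the closest network on the observed window as the target.

### 2.2 Score function and observed information

The score, observed information and Gram matrix are
$$
S(\alpha)=\int\frac{\eta}{\lambda_\alpha}dN-\int\eta\,dt,\qquad
H(\alpha)=\int\frac{\eta\eta^\top}{\lambda_\alpha^2}dN,\qquad
G=\int\eta\eta^\top dN .
$$
The noise in the score is
$$
u(\alpha)=S(\alpha)-\nabla L(\alpha)=\int\frac{\eta}{\lambda_\alpha}\,dM .
$$
For fixed $\alpha$ this is a local martingale, and its quadratic variation equals $H(\alpha)$ whatever the true intensity is. This identity also underlies Mykland's dual likelihood [18]. It is the reason no sandwich correction will be needed.

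Put $\Delta=\hat\alpha-\alpha^*$. Optimality gives $\Delta^\top S(\hat\alpha)\ge0\ge\Delta^\top\nabla L(\alpha^*)$, so
$$
\int\frac{(\Delta^\top\eta)^2}{\lambda_{\hat\alpha}\lambda_{\alpha^*}}\,dN=\Delta^\top\{S(\alpha^*)-S(\hat\alpha)\}\le\Delta^\top u(\alpha^*).\tag{1}
$$

**Notation.** For a positive definite matrix $J$, let $\|x\|^2=x^\top Jx$ and $\|x\|_*^2=x^\top J^{-1}x$. The norm $\|\cdot\|_{\max}$ is the largest absolute entry, $e_j$ is a coordinate vector, and $Z_p$ is the upper $p$-quantile of the standard normal law.

## 3 Main Results

### 3.1 A concentration bound at a random parameter

Since $\alpha^*$ depends on the future, $u(\alpha^*)$ is not a martingale. Our first tool controls it by writing the reciprocal of a mixture as a mixture of products.

**Lemma 3.1.** *Let $(x_\omega)$ be a measurable family of predictable processes with values in $[l,h]$, where $0<l<h$. Let $\pi$ be a probability measure on the indices, and let $f$ be predictable with $|f|\le1/2$. With probability at least $1-\delta$, simultaneously for all probability measures $\rho$,*
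$$
\int\frac{l\,f}{x_\rho}\,dM\le\int f^2dN+\frac hl\,\mathrm{KL}(\rho\,\|\,\pi)+\log\frac1\delta,\qquad x_\rho=\int x_\omega\,\rho(d\omega).
$$

Let $\mathcal A$ be compact with nonempty interior. Choose $K\ge1$ and an $\mathcal H_0$-measurable matrix $J\succ0$. Call the record **well conditioned** if the following observable event occurs:
$$
\mathcal W:\qquad K^{-1}\le\lambda_\alpha(t)\le K\ \text{ for all }\alpha\in\mathcal A,\ t\in(0,T],\qquad J/K\preceq G\preceq KJ .
$$
The rates and the design may drift arbitrarily within these bounds.

**Theorem 3.1 (Confidence ellipsoid).** *Let*
$$
r_0^2=64K^9\{4K^2D\log(1+2K^2)+D\log5+\log(1/\varepsilon)\}.
$$
*The set equal to $\{\alpha:\|\alpha-\hat\alpha\|\le r_0\}$ on $\mathcal W$, and to $\mathbb R^D$ otherwise, is valid at level $1-\varepsilon$.*

The interval for edge $j$ is $\hat\alpha_j\pm r_0\sqrt{(J^{-1})_{jj}}$. Its length is $O(\sqrt{D/T})$ when $(J^{-1})_{jj}=O(1/T)$. We have not optimized the constants.

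### 3.2 Polyhedral confidence sets

Now let $\mathcal A=\mathbb R_+^D$, the class of all nonnegative networks. The next set needs no tuning. If some $\int\eta_k\,dt$ vanishes, report $\mathcal A$. Otherwise let $B$ and $R$ be the smallest positive integers with
$$
B\ge\sup_{k,t}\eta_k(t),\qquad R\ge\frac{2\{N_T+\log(2/\varepsilon)\}}{\min_k\int\eta_k\,dt},
$$
where $N_T=\int dN$. Put
$$
Q=1+\frac{RB}{\mu},\qquad \mathcal L=(Q+1)\log(D+1)+\log\frac{16B^2R^2}{\varepsilon},
$$
$$
\theta=\min\Big\{\frac12,\sqrt{\mathcal L/T}\Big\},\qquad r=\frac B\mu\Big(\theta N_T+\frac{\mathcal L}\theta\Big).
$$
Let $F(\alpha)=S(\hat\alpha)-H(\hat\alpha)(\alpha-\hat\alpha)$ be the linearized score.

**Theorem 3.2 (Polyhedral confidence set).** *The set*
$$
\mathcal C=\big\{\alpha\ge0:\ \|\alpha\|_1\le R,\quad F_k(\alpha)\le r\text{ for all }k,\quad F_k(\alpha)\ge-2Qr\text{ whenever }\alpha_k>0\big\}
$$
*is valid at level $1-\varepsilon$.*

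Thus $\mathcal C$ is a union of polyhedra, one for each set of parents, and a proposed set of parents can be tested by one linear program. The guarantee accounts for the linearization error, which the polyhedral approximation in [1] does not.

To bound the width we use a condition number of the kind familiar from linear complementarity problems [19]:
$$
\kappa_j(I)=\sup\{|x_j|:\ x_k(Ix)_k\le|x_k|\text{ for all }k\}.
$$

**Proposition 1.** *On every record, for all $\alpha,\alpha^\circ\in\mathcal C$ and every matrix $I$,*
$$
|\alpha_j-\hat\alpha_j|\le\kappa_j(I)\Big\{\frac{8Q^3r}{T}+2R\,\Big\|\frac{H(\alpha^\circ)}T-I\Big\|_{\max}\Big\}.
$$
*Moreover, suppose $I=mm^\top+\Sigma$, where $m$ has positive entries, and put $c=1+\max_km_k/\min_km_k$. If $\Sigma_{kk}\ge s>0$ and $\sum_{l\ne k}|\Sigma_{kl}|\le s/(2c)$ for all $k$, then $\kappa_j(I)\le2c/s$.*

Suppose that $B$, $R$, $N_T/T$ and $\kappa_j(I)$ are bounded, that $\log D\le T$, and that the entrywise error is $O(\sqrt{\log D/T})$. Then the width is $O(\sqrt{\log D/T})$. This is the order obtained in [1] for a correct stationary model of fixed dimension. Here $I$ may be chosen after seeing the data.

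### 3.3 A Wald interval with a finite-sample guarantee

Our second tool shows that the closest network satisfies exact linear inequalities. They replace a Taylor expansion and have no third-order remainder.

**Lemma 3.2.** *Suppose $\mathcal W$ holds and $\bar\alpha\pm z\in\mathcal A$. Put $\Delta=\alpha^*-\bar\alpha$, $g=\nabla L(\bar\alpha)$ and $H_L=-\nabla^2L(\bar\alpha)$. Then*
$$
\int\frac{(\Delta^\top\eta)^2}{\lambda_{\bar\alpha}\lambda_{\alpha^*}}\,\lambda\,dt\le\Delta^\top g,\qquad |z^\top g-z^\top H_L\Delta|\le\Delta^\top g .
$$
*The same holds with $(\ell,\hat\alpha,dN)$ in place of $(L,\alpha^*,\lambda\,dt)$.*

Return to the setting of Section 3.1 and fix an edge $j$. In addition to $J$, choose $\mathcal H_0$-measurable pilot values $\bar\alpha$, $v$ and $b>0$ with $\bar\alpha\pm v/b\in\mathcal A$. They are guesses for $\alpha^*$, for $H^{-1}e_j$, and for the largest influence of one event. Poor guesses do not affect coverage.

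Write $S=S(\bar\alpha)$, $H=H(\bar\alpha)$ and $\sigma=\sqrt{\max(v_j,0)}$. Choose $\delta\in(0,\varepsilon/5)$ and $\gamma\in(0,1/4]$. Check that $\mathcal W$ holds and that
$$
\sup_{t}\|\eta(t)\|_*^2\le\frac1{2K\log(D/\delta)},\qquad b\le\delta\gamma^{3/2}\sigma,\qquad |v^\top Hv-\sigma^2|\le\gamma\sigma^2 .\tag{2}
$$
If a check fails, report $\mathbb R$. Otherwise put $s=\|S\|_*+\sqrt{2K^3D/\delta}$ and report
$$
\bar\alpha_j+v^\top S\ \pm\ \Big[\sigma\Big(\sqrt{1+3\gamma}\,Z_{(\varepsilon-5\delta)/2}+\sqrt{8\gamma\log(1/\delta)}\Big)+4K^3s\big(2bs+\|Hv-e_j\|_*\big)\Big].\tag{3}
$$

**Theorem 3.3 (Interval for one edge).** *This interval is valid at level $1-\varepsilon$.*

We compute the pilots from an earlier window $(-T_0,0]$ with $T_0\le T$, using a constant $K_0\ge1$.

**Algorithm 1 (Pilot values).**

1. On the earlier window, compute the MLE $\hat\alpha_0$, the Gram matrix $G_0$, and $\hat v=T_0H_0(\hat\alpha_0)^{-1}e_j$.
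2. Set $J=(T/T_0)G_0$, $K=K_0^2$ and $b=K_0/T$.
3. Project $\hat\alpha_0\pm\hat v/K_0$ onto $\mathcal A$ in the norm $\|\cdot\|$, obtaining $\alpha^\pm$.
4. Set $\bar\alpha=(\alpha^++\alpha^-)/2$ and $v=b(\alpha^+-\alpha^-)/2$.

If a step is undefined, report $\mathbb R$.

Let $T\to\infty$, with $D$ allowed to grow. Call the records **stable** if there are deterministic $\alpha^\circ$ and $I\succ0$ for which the following hold, with $v^\circ=I^{-1}e_j$. Conditions (S2) and (S3) apply to each of the two windows, and $n$ denotes the window's length.

- **(S1)** $K_0^{-1}\le v_j^\circ\le K_0$ and $\alpha^\circ\pm v^\circ/K_0\in\mathcal A$.
- **(S2)** With probability tending to one, $nI/K_0\preceq G\preceq K_0nI$, and throughout the window $\eta^\top I^{-1}\eta\le K_0D$ and $K_0^{-1}\le\lambda_\alpha\le K_0$ for all $\alpha\in\mathcal A$.
- **(S3)** Both $S(\alpha^\circ)$ and $H(\alpha^\circ)v^\circ-ne_j$ are $O_P(\sqrt{nD})$ in the norm $(x^\top I^{-1}x)^{1/2}$.

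Here $\alpha^\circ$ and $I$ play the roles of the long-run fit and its information. Condition (S3) says that two fixed sums fluctuate at the central limit scale. The model need not be correct.

**Corollary 1.** *On stable records, interval (3) with Algorithm 1 has the following properties.*

1. *If $D\log(2D)=o(T)$, take $T_0=T$ and fixed $\delta,\gamma$. The length is $O_P(T^{-1/2}+D/T)$.*
2. *If $D=o(\sqrt T)$, let $\delta=\gamma=T_0/T\to0$ sufficiently slowly. The endpoints are*
$$
\hat\alpha_j\pm Z_{\varepsilon/2}\sqrt{(H(\hat\alpha)^{-1})_{jj}}+o_P(T^{-1/2}).
$$

*Remark 2 (Unbounded features).* All constants in the proof are polynomial in $K_0$. For fixed $D$, part 2 therefore also holds when $K_0=O(\log T)$.

### 3.4 Lower bounds

Appendix A defines a *drifting*, an *independent* and a *cyclic* design. It checks that they satisfy the conditions of Sections 3.1, 3.2 and 3.3 respectively. In each design the law $P^\circ$ gives the target an exact Hawkes intensity $\lambda_{\alpha^\circ}$.

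**Theorem 3.4 (Optimality).** *There is an absolute constant $c>0$ with the following property. Consider any intervals for $\alpha_1^*$ that are valid at level $1-\varepsilon$, and let $T\to\infty$. With $P^\circ$-probability at least $0.9-2\varepsilon-o(1)$, their length is at least:*

*(a) $c\sqrt{D/T}$ in the drifting design, if $D\to\infty$ and $D\log T=o(T)$;*

*(b) $c\sqrt{\log D/T}$ in the independent design, if $D\to\infty$ and $\log^2D=o(T)$;*

*(c) $c(T^{-1/2}+D/T)$ in the cyclic design, if $D\log T=o(T)$.*

*For any fixed $\zeta>0$, this remains true if coverage is required only in the observed filtration, and only for laws with $\sup_t|\lambda(t)-\lambda_{\alpha^\circ}(t)|\le\zeta$ almost surely.*

In (a) and (c), someone who trusts the Hawkes model can estimate $\alpha_1$ at rate $T^{-1/2}$ for every $D$, by taking a difference of two event counts. The loss is therefore due to misspecification alone.

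The idea behind (a) and (c) is that a Poisson process is exactly a mixture of self-correcting processes. These processes shift the total intensity associated with each input by about one standard deviation, and the shifts leave no trace in the data. Over $D$ inputs, they accumulate into a displacement of the closest network.

## Broader Impact

These intervals describe the best Hawkes approximation to a recording. Under misspecification, a nonzero weight means that an input improves prediction within the Hawkes class. It does not by itself establish a synapse or another causal mechanism.

## A Example: Three input designs

Take $\mu=1$ and $\varphi_k=\mathbf 1_{(0,1]}$. The inputs are distinct from the target and fire only at integer times. Thus $\eta\in\{0,1\}^D$ is constant on unit time slots.

**Cyclic design.** This is a design of Neyman–Scott type [20]. Let $\mathcal A=[0,2]^D$, $\alpha^\circ=(1,\dots,1)$, $m=D-1$ and $T=2mn$. On $(-T,T]$ the slots cycle through the $2m$ patterns $e_k$ and $e_k+e_1$, for $k=2,\dots,D$. The target has rate $2$ on the first kind of pattern and rate $3$ on the second. Put
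$$
I=\frac1{2m}\sum_{k=2}^D\Big\{\tfrac12e_ke_k^\top+\tfrac13(e_k+e_1)(e_k+e_1)^\top\Big\}.
$$
Then $I^{-1}e_1=(10,-4,\dots,-4)$. Also $\eta^\top I^{-1}\eta\le6m$, since $I\succeq\eta\eta^\top/(6m)$.

If $D\log T=o(T)$, the counts in all patterns are uniformly $1+o_P(1)$ times their means. Hence (S1) and (S2) hold with $K_0=10$ and $T_0=T$. The vectors in (S3) are compensated Poisson integrals with second moments $O(TD)$. The records are therefore stable.

**Drifting design.** Keep $\mathcal A$ and $\alpha^\circ$, let $m$ be even, and let $T=4mn$. The first half of the record is cyclic. A subset $V\subset\{2,\dots,D\}$ of size $m/2$ is then drawn uniformly, independently of the past. The second half contains $2n$ slots of pattern $e_k+e_1$ for each $k\in V$, and $2n$ slots of pattern $e_k$ for each remaining $k$.

With $J=TI$ and $K=14$, the same concentration of counts shows that $P^\circ(\mathcal W)\to1$. Here $(J^{-1})_{11}=10/T$.

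**Independent design.** Let $\mathcal A=\mathbb R_+^D$ and $\alpha^\circ=e_1$. The coordinates of $\eta$ are independent fair bits, redrawn in each slot. Then $B=1$, and $R$ and $N_T/T$ are bounded with probability tending to one.

Reweighting by $1/(1+\eta_1)$ preserves independence of the bits. So $I=\mathbb E[\eta\eta^\top/(1+\eta_1)]$ is a rank-one matrix plus a diagonal matrix, and Proposition 1 gives $\kappa_1(I)=O(1)$. Bernstein's inequality and a union bound give
$$
\|H(\alpha^\circ)/T-I\|_{\max}=O_P(\sqrt{\log D/T}).
$$

## B Proofs

In the coverage proofs we condition on $\mathcal H_0$. Some integrands are bounded only on the event under consideration. We set each such integrand to zero at times when a bound stated for it fails. This preserves predictability and changes nothing on that event.

### Proof of Lemma 3.1

For a finite word $w=(\omega_1,\dots,\omega_m)$, define
$$
y_w=\prod_{a=1}^m\frac{h-x_{\omega_a}}{h-l}\in[0,1],\qquad
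\mathcal E_w=\exp\Big\{\int\log(1+fy_w)\,dN-\int fy_w\lambda\,dt\Big\}.
$$
The variable $\mathcal E_w$ is a stochastic exponential, so its mean is at most one. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$
\log\mathcal E_w\ge\int fy_w\,dM-\int f^2dN .
$$

Let $p=1-l/h$. Under $\Pi_\rho$, let the word have length $m\ge0$ with probability $(1-p)p^m$, and independent letters with law $\rho$. Then
$$
\mathbb E_{\Pi_\rho}y_w=\sum_{m\ge0}(1-p)p^m\Big(\frac{h-x_\rho}{h-l}\Big)^m=\frac l{x_\rho},\qquad
\mathrm{KL}(\Pi_\rho\|\Pi_\pi)=\Big(\frac hl-1\Big)\mathrm{KL}(\rho\|\pi).
$$
By Markov's inequality, $\mathbb E_{\Pi_\pi}\mathcal E_w\le1/\delta$ with probability at least $1-\delta$. On this event the Donsker–Varadhan inequality gives, for every $\rho$,
$$
\mathbb E_{\Pi_\rho}\log\mathcal E_w\le\mathrm{KL}(\Pi_\rho\|\Pi_\pi)+\log(1/\delta).
$$
Combining the last three displays proves the lemma. ∎

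### Proof of Theorem 3.1

Write $r_0^2=64K^9\mathcal L_0$. Let $\mathcal B=\mathcal A-\mathcal A$ and $\tau=1/(2K^2)$, and fix $\alpha_0\in\mathcal A$. Let $\pi$ be uniform on $\alpha_0+(1+\tau)\mathcal B$, and let $\rho$ be uniform on its subset $\alpha^*+\tau\mathcal B$. Then $\mathrm{KL}(\rho\|\pi)=D\log(1+2K^2)$.

Let $x_\omega$ be $\lambda_\omega$ clipped to $[1/(2K),2K]$. On $\mathcal W$ we have $|z^\top\eta|\le K$ for $z\in\mathcal B$. So no clipping occurs on the support of $\rho$, and $x_\rho=\lambda_{\alpha^*}$ by symmetry.

The symmetric convex body $\mathcal B_0=\{z\in\mathcal B:\|z\|\le r_0\}$ has a $1/2$-net in its own norm with at most $5^D$ points. The supremum of a linear functional over $\mathcal B_0$ is at most twice its maximum over the net.

For each net point $z$, apply Lemma 3.1 with $f=\theta_0z^\top\eta$, where $\theta_0=1/(8K^5)$, and with $\delta=5^{-D}\varepsilon$. On $\mathcal W$ we have $\int f^2dN\le\theta_0^2Kr_0^2$. Hence, outside an event of probability $\varepsilon$, $\mathcal W$ implies
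$$
\sup_{z\in\mathcal B_0}z^\top u(\alpha^*)\le4K\Big(\theta_0Kr_0^2+\frac{\mathcal L_0}{\theta_0}\Big)=\frac{r_0^2}{K^3}.
$$
By (1), $\Delta=\hat\alpha-\alpha^*$ satisfies $\Delta^\top u(\alpha^*)\ge\|\Delta\|^2/K^3$. If $\|\Delta\|>r_0$, the point $z=r_0\Delta/\|\Delta\|\in\mathcal B_0$ contradicts the display. ∎

### Proof of Theorem 3.2

The optimality conditions are $\nabla_kL(\alpha^*)\le0$, with equality when $\alpha_k^*>0$. They imply
$$
\int\alpha^{*\top}\eta\,dt=\int\frac{\alpha^{*\top}\eta}{\lambda_{\alpha^*}}\,\lambda\,dt\le\int\lambda\,dt .
$$
The variable $\exp\{(1-e^{-1})\int\lambda\,dt-N_T\}$ has mean at most one. So $\|\alpha^*\|_1\le R$ outside an event of probability $\varepsilon/2$. The optimality conditions for $\ell$ give $\|\hat\alpha\|_1\le R$ in the same way.

Temporarily fix integers $B$ and $R$, which determine $Q$, $\mathcal L$ and $\theta$. Apply Lemma 3.1 with
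$$
x_0=\mu,\qquad x_l=\mu+R\min(\eta_l,B)\quad(1\le l\le D),\qquad f=\pm\theta\min(\eta_k,B)/B .
$$
Take $\pi$ uniform and $\delta=\varepsilon/\{4DB(B+1)R(R+1)\}$. For $\alpha\ge0$ with $\|\alpha\|_1\le R$, let $\rho$ put mass $\alpha_l/R$ on $l$ and the remaining mass on $0$. Then $\mathrm{KL}(\rho\|\pi)\le\log(D+1)$.

A union bound over $B$, $R$, $k$ and the sign costs $\varepsilon/2$. Thus, with probability at least $1-\varepsilon$, the observed values of $B$ and $R$ satisfy $\|\alpha^*\|_1\le R$ and $\|u(\alpha^*)\|_\infty\le r$. On this event $S_k(\alpha^*)\le r$ for all $k$, and $S_k(\alpha^*)\ge-r$ when $\alpha_k^*>0$.

Finally, with $\Delta=\alpha^*-\hat\alpha$,
$$
S_k(\alpha^*)-F_k(\alpha^*)=\int\frac{\eta_k}{\lambda_{\hat\alpha}}\cdot\frac{(\Delta^\top\eta)^2}{\lambda_{\hat\alpha}\lambda_{\alpha^*}}\,dN .
$$
By (1), this lies between $0$ and $(B/\mu)\,2Rr=2(Q-1)r$. Hence $\alpha^*\in\mathcal C$. ∎

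### Proof of Proposition 1

Let $\Delta=\alpha-\hat\alpha$ and $H=H(\hat\alpha)$. If $\Delta_k>0$, then $\alpha_k>0$ and $S_k(\hat\alpha)\le0$, so $(H\Delta)_k\le2Qr$. If $\Delta_k<0$, then $\hat\alpha_k>0$ and $S_k(\hat\alpha)=0$, so $-(H\Delta)_k\le r$. Therefore
$$
\Delta_k(H\Delta)_k\le2Qr|\Delta_k|,\qquad \Delta^\top H\Delta\le4QRr .
$$
The same holds for $\Delta^\circ=\alpha^\circ-\hat\alpha$. All intensities involved lie in $[\mu,Q\mu]$, so Cauchy–Schwarz gives
$$
\big|((H(\alpha^\circ)-H)\Delta)_k\big|\le\frac{2QB}\mu\int\frac{|\Delta^\top\eta|\,|\Delta^{\circ\top}\eta|}{\lambda_{\hat\alpha}^2}\,dN\le8Q^2(Q-1)r .
$$
Since $\|\Delta\|_1\le2R$, it follows that
$$
\Delta_k(I\Delta)_k\le\{8Q^3r/T+2R\|H(\alpha^\circ)/T-I\|_{\max}\}\,|\Delta_k| .
$$
The first claim follows by scaling.

For the second claim, let $x$ be feasible in the definition of $\kappa_j$, and put $t=1+s\|x\|_\infty/(2c)$. Whenever $x_k\ne0$,
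$$
\operatorname{sgn}(x_k)\,m_k\,m^\top x+s|x_k|\le t .
$$
If $m^\top x\ne0$, some $x_k$ has the same sign, which gives $|m^\top x|\le t/\min_km_k$. Choosing $k$ with $|x_k|=\|x\|_\infty$ now gives $s\|x\|_\infty\le ct=c+s\|x\|_\infty/2$. ∎

### Proof of Lemma 3.2

Optimality gives $(\alpha-\alpha^*)^\top\nabla L(\alpha^*)\le0$ for all $\alpha\in\mathcal A$. The integral in the first claim equals $\Delta^\top\{g-\nabla L(\alpha^*)\}$, so that claim follows by taking $\alpha=\bar\alpha$.

Next take $\alpha=\bar\alpha+z$. Put $p=z^\top\eta/\lambda_{\bar\alpha}$ and $x=\Delta^\top\eta/\lambda_{\bar\alpha}$. Since $1+p\ge0$ and $1/(1+x)\ge1-x$,
$$
\begin{aligned}
0&\ge\int\Big(\frac{1+p}{1+x}-1\Big)\lambda\,dt-\int(z-\Delta)^\top\eta\,dt\\
&\ge\int(p-x-px)\,\lambda\,dt-\int(z-\Delta)^\top\eta\,dt
=(z-\Delta)^\top g-z^\top H_L\Delta .
\end{aligned}
$$
Replacing $z$ by $-z$ gives the second claim. The argument applies equally to the measure $dN$. ∎

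### Proof of Theorem 3.3

We need a normal approximation in terms of the observed quadratic variation.

**Lemma B.1.** *Let $\delta,\gamma\in(0,1/4]$, and let $f$ be predictable with $|f|\le\delta\gamma^{3/2}$. For $z\ge0$,*
$$
P\Big(\Big|\int f\,dM\Big|>z\sqrt{1+3\gamma}+\sqrt{8\gamma\log(1/\delta)},\ \ \Big|\int f^2dN-1\Big|\le\gamma\Big)\le P(|\xi|>z)+2\delta,
$$
*where $\xi$ is standard normal.*

*Proof.* Set $f$ to zero once $\int_0^{t-}f^2dN>1+\gamma$. Let $X_t=\int_0^tf\,dM$ and $Y_t=\int_0^tf^2dN$, so that $Y_t\le1+2\gamma$. For $y\le1+2\gamma$ define
$$
\Psi(x,y)=P\big(|x+\sqrt{1+3\gamma-y}\,\xi|>z\sqrt{1+3\gamma}\big).
$$
Then $\Psi_y=-\Psi_{xx}/2$. Bounds on the derivatives of the normal density give $|\Psi_{xxx}|\le0.8\gamma^{-3/2}$ and $|\Psi_{xxxx}|\le1.2\gamma^{-2}$.

At a jump of size $d$, with $|d|\le\sqrt\gamma$, the second-order Taylor terms cancel, and
$$
|\Psi(x+d,y+d^2)-\Psi(x,y)-d\,\Psi_x(x,y)|\le\frac{0.8|d|^3}{3\gamma^{3/2}}+\frac{1.2d^4}{8\gamma^2}\le\frac{|d|^3}{2\gamma^{3/2}}.
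$$
These errors sum to at most $\delta Y_T/2\le\delta$. The integral $\int\Psi_x(X_{t-},Y_{t-})\,dX_t$ has bounded quadratic variation and mean zero. Hence
$$
\mathbb E\Psi(X_T,Y_T)\le\Psi(0,0)+\delta=P(|\xi|>z)+\delta .
$$
On the event in the lemma, $1+3\gamma-Y_T\le4\gamma$, so $\Psi(X_T,Y_T)\ge1-\delta$. The indicator of that event is thus at most $\Psi(X_T,Y_T)+\delta$. ∎

We now work on the event that $\mathcal W$ and (2) hold. Put
$$
a=\sqrt{2K^3D/\delta},\qquad c_0=\frac1{2K\log(D/\delta)},\qquad \psi=\frac{v^\top\eta}{\lambda_{\bar\alpha}},\qquad u=u(\bar\alpha).
$$
Positivity of the intensities at $\bar\alpha\pm v/b$ gives $|\psi|\le b$.

*Step 1: the unobserved Gram matrix.* We use the matrix Chernoff argument [21]. Let $\mathbb I$ be the identity matrix, and put
$$
W_t=J^{-1/2}\eta\eta^\top J^{-1/2}/c_0\preceq\mathbb I,\qquad A_t=\int_0^tW\,dN-(e-1)\int_0^tW\lambda\,ds .
$$
By the Golden–Thompson inequality and $e^W\preceq\mathbb I+(e-1)W$, an event increases $\operatorname{tr}e^{A}$ by at most $(e-1)\operatorname{tr}(e^AW)$. Between events it decreases at $\lambda$ times this quantity. It is therefore a nonnegative supermartingale started at $D$.

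Outside an event of probability $\delta$, we have $A_T\preceq\log(D/\delta)\,\mathbb I$. Together with $G\succeq J/K$, this yields
$$
\int\eta\eta^\top\lambda\,dt\succeq\frac J{4K}.
$$

*Step 2: two vector martingales.* We have $\int\|\eta\|_*^2\,dN=\operatorname{tr}(J^{-1}G)\le KD$. Stop the integrals
$$
u=\int\frac{\eta}{\lambda_{\bar\alpha}}\,dM,\qquad (H-H_L)v=\int\frac{\psi\,\eta}{\lambda_{\bar\alpha}}\,dM
$$
when the running sum of $\|\eta\|_*^2$ over events first exceeds $KD$. The overshoot is at most $c_0\le1$. By the martingale isometry, their second moments in $\|\cdot\|_*$ are at most $2K^3D$ and $2b^2K^3D$. Outside an event of probability $2\delta$, therefore,
$$
\|u\|_*\le a,\qquad \|(H-H_L)v\|_*\le ba .
$$

*Step 3: exact linearization.* Let $\Delta=\alpha^*-\bar\alpha$. Since $g=S-u$, we have $\|g\|_*\le s$. The first inequality of Lemma 3.2 and Step 1 give $\|\Delta\|\le4K^3s$. The second inequality, with $z=v/b$, gives $|v^\top g-v^\top H_L\Delta|\le bs\|\Delta\|$. Now use
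$$
\Delta_j=v^\top H_L\Delta+(e_j-Hv)^\top\Delta+v^\top(H-H_L)\Delta
$$
and $a\le s$ to obtain
$$
|\alpha_j^*-\bar\alpha_j-v^\top S+v^\top u|\le4K^3s\big(2bs+\|Hv-e_j\|_*\big).\tag{4}
$$

*Step 4: the leading term.* We have $v^\top u=\int\psi\,dM$ and $\int\psi^2dN=v^\top Hv$. Apply Lemma B.1 with $f=\psi/\sigma$ and $z=Z_{(\varepsilon-5\delta)/2}$. It bounds $|v^\top u|$ by the first term of the radius in (3), except with probability $\varepsilon-3\delta$. The failure probabilities sum to $\varepsilon$. ∎

### Proof of Corollary 1

Write $|x|^2=x^\top Ix$ and $|x|_*^2=x^\top I^{-1}x$. Work on the event in (S2), with constants depending only on $K_0$. On either window, $H(\alpha)\asymp nI$ uniformly on $\mathcal A$. Also $|v^{\circ\top}\eta|\le K_0^2$ by (S1). Cauchy–Schwarz over the events gives
$$
|S(\alpha)-S(\alpha^\circ)|_*+|(H(\alpha)-H(\alpha^\circ))v^\circ|_*\le Cn|\alpha-\alpha^\circ| .\tag{5}
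$$
Lemma 3.2 for $\ell$, with (S3), shows that the MLE on that window satisfies $|\hat\alpha-\alpha^\circ|=O_P(\sqrt{D/n})$. Then (5) and (S3) give
$$
|nH(\hat\alpha)^{-1}e_j-v^\circ|=\big|H(\hat\alpha)^{-1}\{ne_j-H(\hat\alpha)v^\circ\}\big|=O_P(\sqrt{D/n}).\tag{6}
$$

Put $\tau=\sqrt{D/T_0}$. We have $J\asymp TI$, and projection onto $\mathcal A$ is a contraction that fixes $\alpha^\circ\pm v^\circ/K_0$. Hence $|\bar\alpha-\alpha^\circ|$ and $|Tv-v^\circ|$ are $O_P(\tau)$. Applying (5) and (S3) on the main window gives
$$
\|S\|_*=O_P(\sqrt T\,\tau),\qquad \|Hv-e_j\|_*=O_P(\tau/\sqrt T).
$$
Since $|e_j|_*^2=|v^\circ|^2=v_j^\circ$, we also get
$$
T\sigma^2=v_j^\circ+O_P(\tau),\qquad v^\top Hv-\sigma^2=v^\top(Hv-e_j)=O_P(\tau/T).
$$
Moreover $\|\eta\|_*^2\le CD/T$. In both regimes, all checks therefore pass with probability tending to one. The right side of (4) is
$$
O_P\Big(\frac D{T_0}+\frac D{\delta T}\Big).
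$$
This proves part 1.

In part 2 this remainder is $o_P(T^{-1/2})$, and the multiplier of $\sigma$ in (3) tends to $Z_{\varepsilon/2}$. Step 3 of the preceding proof, applied to $\ell$, bounds $|\hat\alpha_j-\bar\alpha_j-v^\top S|$ by the same remainder. Finally, (6) gives $T(H(\hat\alpha)^{-1})_{jj}=v_j^\circ+o_P(1)$. ∎

### Proof of Theorem 3.4

Under $P^\circ$ the interval contains $1$ with probability at least $1-\varepsilon$. We show that it must also reach a distant point. All alternatives below agree with $P^\circ$ before time $0$.

**A mixture representation for (a) and (c).** For each $k\ge2$, join the first $n$ slots of pattern $e_k$ after time $0$ into a time axis $[0,n]$. Draw $U_k\sim\mathrm{Poisson}(4n)$ and place $U_k$ independent uniform points in $[0,2n]$. Let those in $[0,n]$ be the target's events. Do this independently for each $k$, and leave the other slots unchanged.

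The events form a Poisson process of rate $2$, so the data have exactly the law $P^\circ$. The number $Y_k$ of unused points is $\mathrm{Poisson}(2n)$ and is independent of the events.

Conditional on $U=(U_k)$, we obtain a law whose intensity in the observed filtration, at position $t$ on axis $k$, is
$$
\frac{U_k-\#\{\text{events before }t\}}{2n-t}.
$$
The numerator is the number of Poisson points in $[t,2n]$. By the maximal Bernstein inequality, this intensity is $2+O_P(\sqrt{\log T/n})$, uniformly in $k$ and $t\le n$. The error tends to zero because $D\log T=o(T)$.

We may reset the intensity to $\lambda_{\alpha^\circ}$ whenever the difference exceeds $\zeta$. This changes the construction only on an event of probability $o(1)$. Averaging the coverage guarantee over $U$, we find that the interval contains $\alpha_1^*$ for the conditional law with probability at least $1-\varepsilon-o(1)$.

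Write the total intensity on axis $k$ as $n(2+d_k)$. A point at $t$ contributes $\min\{E,\log2\}$ to this total, where $E=-\log(1-t/(2n))$ is standard exponential. This contribution has mean $1/2$ and second moment $1-\log2$. So the $d_k$ are independent centered compound Poisson variables, with
$$
\mathbb Ed_k^2=\frac{4(1-\log2)}n,\qquad \mathbb Ed_k^4=O(n^{-2}),\qquad \max_k|d_k|=o_P(1).\tag{7}
$$

**The closest network.** Suppose the patterns $e_k$ and $e_k+e_1$ occur $p_kn$ and $q_kn$ times, where $p_k,q_k\in\{1,3\}$. With $\nu_k=1+\alpha_k$ and $\beta=\alpha_1$,
$$
L/n=\sum_k\big\{(2p_k+d_k)\log\nu_k-p_k\nu_k+3q_k\log(\nu_k+\beta)-q_k(\nu_k+\beta)\big\}.
$$
Put $s_k=3q_k/(\nu_k+\beta)-q_k$. The first-order equations are equivalent to
$$
\beta=\frac{3q_k}{q_k+s_k}-\frac{2p_k+d_k}{p_k-s_k}\quad\text{for all }k,\qquad \sum_ks_k=0 .\tag{8}
$$
Near $(d_k,\beta)=(0,1)$, the first equation defines a smooth function $s_k(d_k,\beta)$ that vanishes at that point. Its derivatives there are $-w_k/p_k$ in $d_k$ and $-w_k$ in $\beta$, where $w_k=(2/p_k+3/q_k)^{-1}$.

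By (7) and the intermediate value theorem, with probability tending to one, (8) has a solution with all coordinates of $\alpha$ uniformly close to $1$. It lies in $\mathcal A$, and by strict concavity it is the unique maximizer. The mean value theorem gives
$$
\alpha_1^*-1=(1+o_P(1))\,\frac{\sum_ks_k(d_k,1)}{\sum_kw_k}.\tag{9}
$$

**Part (c).** Here $p_k=q_k=1$ and $w_k=1/5$. At $\beta=1$, equation (8) reads $d=-5s+6s^2+O(s^3)$. Inverting gives $s=-d/5+6d^2/125+O(d^3)$. With $\bar d=m^{-1}\sum_kd_k$, equation (9) becomes
$$
\alpha_1^*-1=(1+o_P(1))\Big\{-\bar d+\Big(\frac6{25}+o_P(1)\Big)\frac1m\sum_kd_k^2\Big\}.
$$

Suppose $D\ge100\sqrt T$. By (7) and $1/n=2m/T$, the second term in braces is
$$
\Big\{\frac{48}{25}(1-\log2)+o_P(1)\Big\}\frac DT,
$$
and the constant exceeds $0.58$. Also $\operatorname{Var}\bar d<2.5/T$, so $|\bar d|\le5/\sqrt T\le0.05D/T$ with probability at least $0.9$. With probability at least $0.9-2\varepsilon-o(1)$, the interval therefore contains both $1$ and a point above $1+D/(2T)$.

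Suppose instead that $D<100\sqrt T$. Compare $P^\circ$ with the Hawkes law in which $\alpha_1$ is raised to $1+0.4/\sqrt T$. The Kullback–Leibler divergence is at most $0.4^2/12$, so the total variation distance is below $0.1$. With probability at least $0.9-2\varepsilon$, the interval contains both values. The two cases prove (c).

**Part (a).** Let $V$ consist of the $m/2$ indices with the largest $Y_k$. Break ties by an independent random order, which we include in $U$. Then $V$ is uniform and independent of the observed first half, so the data still have law $P^\circ$. Given $U$, the set $V$ is a function of the first half of the record. The conditional intensities above are therefore unchanged.

For $k\in V$ we have $(p_k,q_k)=(1,3)$ and $w_k/p_k=1/3$. Otherwise $(p_k,q_k)=(3,1)$ and $w_k/p_k=1/11$. By (7),
$$
\sum_ks_k(d_k,1)=-\frac8{33}\sum_{k\in V}d_k+O_P\Big(\sqrt{\frac mn}+\frac mn\Big).
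$$
Each unused point contributes $\log2$ to the total intensity, and the contributions of the events are independent of $V$. Thus
$$
\sum_{k\in V}d_k=\frac{\log2}n\sum_{k\in V}(Y_k-2n)+O_P\Big(\sqrt{\frac mn}\Big).
$$

Split the indices into $m/2$ fixed pairs. The sum of $Y_k$ over $V$ is at least the sum of the pairwise maxima. These maxima are independent, with mean $2n+(1+o(1))\sqrt{2n/\pi}$ and variance $O(n)$. Hence $\sum_{k\in V}d_k\ge c'm/\sqrt n$ with probability tending to one, for an absolute $c'>0$. Since $m,n\to\infty$, equation (9) gives $\alpha_1^*\le1-c\sqrt{D/T}$ with probability tending to one. This proves (a).

**Part (b).** Let $h^2=\log D/(2T)$ and $\chi_k=2\eta_k-1$. For $k\ge2$, let $P_k$ have target intensity $1+\eta_1+h\chi_k$, and let $\mathcal R_k=dP_k/dP^\circ$. Then
$$
\mathbb E^\circ[\mathcal R_k\mathcal R_l]=\mathbb E^\circ\exp\Big\{h^2\int\frac{\chi_k\chi_l}{1+\eta_1}\,dt\Big\}.
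$$
This is at most $\sqrt D$ when $k=l$, and at most $e^{Th^4/2}\to1$ otherwise. So the uniform mixture of the $P_k$ is within $o(1)$ of $P^\circ$ in total variation.

Under $P_k$, first maximize $L$ over $(\alpha_1,\alpha_k)$ without sign constraints, keeping the other coordinates at zero. By Hoeffding's inequality, the empirical frequencies of $(\eta_1,\eta_k,\eta_l)$ converge to $1/8$, uniformly in $l\notin\{1,k\}$. At $h=0$ the maximizer is $(1,0)$ for all nearby frequencies. The implicit function theorem therefore gives
$$
(\alpha_1,\alpha_k)=(1,0)+h(a_1,a_2)+o_P(h),
$$
where $(a_1,a_2)$ minimizes
$$
\sum_{x,y\in\{0,1\}}\frac{(2y-1-a_1x-a_2y)^2}{1+x}.
$$
The solution is $(a_1,a_2)=(-3/5,\,6/5)$, so both fitted coordinates are positive. At this fit,
$$
\lambda-\lambda_\alpha=h\Big\{\tfrac25\chi_k-\tfrac35(1-\eta_1)+o_P(1)\Big\}.
$$
Consequently, uniformly over the remaining $l$,
$$
\nabla_lL(\alpha)=\int\eta_l\,\frac{\lambda-\lambda_\alpha}{\lambda_\alpha}\,dt=Th\Big\{-\frac3{20}+o_P(1)\Big\}.
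$$
With probability tending to one, the optimality conditions on $\mathbb R_+^D$ hold and $\alpha_1^*\le1-h/2$. By symmetry this is uniform in $k$.

Under the mixture, and hence under $P^\circ$, the interval meets $(-\infty,1-h/2]$ with probability at least $1-\varepsilon-o(1)$. Under $P^\circ$ it also contains $1$ with probability at least $1-\varepsilon$. This proves (b). ∎
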